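# Assessing Ensembles via Disagreement: Sharp Limits under Class-wise Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Nagarajan, Baek and Kolter (2022) proved that when the ensemble of a stochastic learner is class-wise calibrated, or calibrated in a weaker class-aggregated sense, the expected error of one run equals the expected disagreement of two. We determine how far this label-free guarantee extends to predictors that use the whole ensemble. Let $\delta$ be the probability that a fresh run falls outside the ensemble's $r$ most voted classes. Under either hypothesis, the smallest top-$r$ error that can be guaranteed for all numbers of classes is

$$
\frac{1+\sqrt2}{2}\,\delta\quad(r=1),\qquad \frac{\delta}{2}\log_2\frac1\delta\quad(r=2),\qquad \sqrt{\frac{r-2}{r+1}\,\delta}\quad(r\ge3).
$$

The first value is exact for $\delta\le2-\sqrt2$. The others are exact up to a factor $1+o(1)$ as $\delta\to0$ with $r$ fixed. Explicit randomized rules give the upper bounds. The lower bounds use constructed ensembles and apply to every predictor, even one that knows the label distribution. If the top-1 error must also be exactly computable without labels, the optimal constant rises to $3/2$.

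## 1 Introduction

Suppose that we train a network many times and record, on each unlabeled input, the share of runs voting for each class. Suppose also that these shares are calibrated: among all occasions on which a class receives 30% of the votes, it is correct 30% of the time. Jiang et al. (2022) show that a fresh run can then replace the true label when we grade another run. They call the resulting identity the Generalization Disagreement Equality (GDE).

Having paid for many runs, however, we would hardly deploy just one. We would deploy their vote, or a list of the five most voted classes. Say that a fresh run lands outside this list 0.01% of the time. How often does the true label land outside it?

We show that the answer can be about 0.7%, even with six classes and exact class-wise calibration. Moreover, in our example *no* method of choosing five classes does better, so the failure cannot be repaired by a cleverer use of the votes. For a single prediction the situation is very different. The loss is a factor of only about $1.207$, provided that the vote is replaced by a suitable randomized rule.

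Write $\delta_r$ for the probability that a fresh run falls outside the $r$ most voted classes. Our upper bounds assume only class-aggregated calibration, while our lower bounds satisfy the stronger class-wise calibration. The contributions are:

1. **The limit of exact assessment.** A single run satisfies GDE, but its error can approach $2\delta_1$. We give a predictor that still satisfies GDE and has error at most $\frac32\delta_1$. When the number of classes is unrestricted, no smaller constant is compatible with any exact label-free formula for the error (Theorem 3.2).
2. **The limit of label-free guarantees.** If an upper bound suffices, the optimal constant is $(1+\sqrt2)/2$, again over all numbers of classes (Theorem 4.1). The upper bound tolerates finitely many runs and imperfect calibration (Theorem 4.3).
3. **Three regimes.** For lists there is no constant factor. As $\delta_r\to0$, the optimal guarantee has order $\delta_2\log(1/\delta_2)$ for $r=2$ and order $\sqrt{\delta_r}$ for each fixed $r\ge3$. We find the leading constants in all cases (Theorem 4.2).

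## 2 Related Works

**Disagreement and test error.** Nakkiran and Bansal (2020) observed GDE for runs on independent training sets. Jiang et al. (2022) observed it on a shared training set and derived it from calibration. Chen et al. (2021) estimate the accuracy of a model from its agreement with an ensemble. Kirsch and Gal (2022) restated class-aggregated calibration as an equality of two distributions, which is the form we use.

**Decisions under weak calibration.** Class-wise calibration is known to be weaker than calibration of the full probability vector (Vaicenavicius et al., 2019), and to be insufficient for downstream tasks (see Gopalan et al., 2024). One response is to require more, such as decision calibration (Zhao et al., 2021) or calibration for top-$r$ utilities (Hegazy et al., 2025).

The work closest to ours is Kiyani et al. (2025). For a finite-dimensional family of calibration tests and a given distribution of forecasts, they characterize the minimax decision rule through dual multipliers. Our upper bounds use the same weak duality. What is new is the solution of the extremal problem over all forecast distributions: explicit multipliers, matching examples, and the three rates.

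**Majority-vote bounds.** Masegosa et al. (2020) bound the error of a vote through labeled second-order statistics. Theisen et al. (2023) and Kim et al. (2024) obtain bounds under conditions they call competence and polarization. We assume only calibration and optimize over all aggregation rules. The factor 2 for a single run is the familiar factor of Cover and Hart (1967).

## 3 Exact Assessment Stops at 3/2

**Notations.** Let $(X,Y)\sim\mathcal D$, with finitely many classes $K$. Let $h$ be the hypothesis returned by a random run, independent of $(X,Y)$. The *ensemble* is the vector of vote shares $q_k(x)=\Pr_h[h(x)=k]$, and we abbreviate $q=q(X)$. In pointwise calculations we number the classes so that $q_1\ge\dots\ge q_K$.

The ensemble is *class-wise calibrated* if $\Pr[Y=k\mid q_k]=q_k$ for each fixed class $k$. Summing over classes gives *class-aggregated calibration*: for every bounded measurable $\varphi$,

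$$
\mathbb E\,\varphi(q_Y)=\mathbb E\sum_kq_k\varphi(q_k).\tag{1}
$$

Equivalently, $q_Y$ and $q_{h(X)}$ have the same law. The choice $\varphi(v)=v$ gives GDE.

An *$r$-list predictor* is a map $\pi:\mathcal X\to[0,1]^K$ with $\sum_k\pi_k\le r$. Every such vector is a mixture of indicators of sets of size at most $r$, so $\pi_k$ is the probability of listing class $k$. Unused capacity may be filled arbitrarily. For $r=1$ we just say *predictor*. Define

$$
\mathrm{Err}(\pi)=\mathbb E[1-\pi_Y(X)],\qquad \mathrm{Dis}(\pi)=\mathbb E[1-\pi_{h(X)}(X)].
$$

Let $t_r(q)$ be the sum of all but the $r$ largest entries of $q$, and put

$$
\delta_r=\mathbb E\,t_r(q)=\min_\pi\mathrm{Dis}(\pi).
$$

Both $\mathrm{Dis}(\pi)$ and $\delta_r$ are *label-free*: they depend on the input distribution and the ensemble, but not on the test labels. If the full vector $q$ were calibrated, the $r$ most voted classes would have error exactly $\delta_r$.

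**Building examples.** A *table* has finitely many rows. Row $i$ consists of a mass $m_i$, a vote vector $q^i$ and a label distribution $p^i$, with $\sum_im_i=1$. We call the values of the vote shares *levels*. The table is *balanced* if, at every level $v$,

$$
\sum_im_i\sum_{k:\,q^i_k=v}(p^i_k-q^i_k)=0.\tag{2}
$$

**Lemma 3.1.** *A balanced table yields a class-wise calibrated ensemble with $\delta_r=\sum_im_it_r(q^i)$, on which every $r$-list predictor has error at least $\sum_im_it_r(p^i)$. The input distribution and the ensemble do not depend on the $p^i$.*

*Proof.* An input is a pair $(i,\sigma)$, where $i$ has probability $m_i$ and $\sigma$ is a uniform permutation of the classes. Its label has law $\sigma p^i$. A run draws its prediction from $\sigma q^i$, independently at each input. For each class $k$, the difference $\Pr[Y=k,q_k=v]-v\Pr[q_k=v]$ equals $1/K$ times the left side of (2), so it vanishes. On input $(i,\sigma)$, any list of $r$ classes misses label mass at least $t_r(p^i)$. ∎

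We think of a row as starting from $p^i=q^i$ and then moving label mass between levels. The table is balanced when the moves cancel. *Padding* means adding a row with $p=q=(1,0,\dots,0)$, which contributes neither error nor disagreement. *Dust* means a group of equal small entries that completes a vote vector to total 1. Zeros are appended as needed.

A single run is the predictor $\pi=q$. Under (1) its error is $\mathbb E[1-\sum_kq_k^2]\le2\delta_1$, and the factor 2 is approached by $q=(1-u,u)$ as $u\to0$. The next theorem shows how much of this factor can be removed while keeping GDE.

**Theorem 3.2.**

*(a) There is a predictor, depending only on $q$, with $\mathrm{Err}(\pi)=\mathrm{Dis}(\pi)\le\frac32\delta_1$ under class-aggregated calibration.*

*(b) For every $\gamma\in(0,1/4]$ and sufficiently many classes, there are distributions $\mathcal D,\mathcal D'$ with the same input marginal, and one ensemble that is class-wise calibrated on both, such that every predictor satisfies*

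$$
\mathrm{Err}_{\mathcal D}(\pi)\le(\tfrac32-\gamma)\delta_1\quad\Longrightarrow\quad \mathrm{Err}_{\mathcal D}(\pi)-\mathrm{Err}_{\mathcal D'}(\pi)\ge\gamma^2/2.
$$

Thus, for a predictor that beats $3/2$ by $\gamma$ on $\mathcal D$, any label-free estimate of its error is off by at least $\gamma^2/4$ on one of the two distributions.

*Proof.* (a) Let $g(v)=(\frac32-\frac1{2v})_+$, with $g(0)=0$. This is at most 1, and it is positive only for $v>1/3$. At most two entries of $q$ exceed $1/3$. If two do, then

$$
g(q_1)+g(q_2)\le3-\frac2{q_1+q_2}\le1.
$$

Hence $\pi_k=g(q_k)+\frac1K\big(1-\sum_jg(q_j)\big)$ is a probability vector. Its second term does not depend on $k$, so (1) gives $\mathrm{Err}(\pi)=\mathrm{Dis}(\pi)$. Finally, $\sum_kq_k\pi_k\ge q_1g(q_1)\ge1-\frac32(1-q_1)$.

(b) Let $n$ be large and even, let $v=\frac12-\frac1n$, and let dust entries equal $1/n^2$. Row $A$ has mass $1-\gamma$ and votes $(v,\text{dust})$. Row $B$ has mass $\gamma$ and votes $(v,v,\text{dust})$. Each row has at least $2n$ dust classes, and $\delta_1=1-v$.

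Under $\mathcal D$ take $p=q$. Under $\mathcal D'$, row $B$ moves label mass $2v$ from level $v$ to the dust, and row $A$ moves $2v\gamma/(1-\gamma)\le\frac13$ from the dust to level $v$. Each move is spread evenly within a level. Both tables are balanced.

Let $a_A$ and $a_B$ be the average probability that $\pi$ assigns to one class of level $v$ in the respective rows. Then $a_B\le\frac12$, and the average probability per dust class is $O(1/n)$. Uniformly in $\pi$,

$$
\mathrm{Err}_{\mathcal D}(\pi)=1-\tfrac{1-\gamma}2a_A-\gamma a_B+O(1/n),
$$

$$
\mathrm{Err}_{\mathcal D}(\pi)-\mathrm{Err}_{\mathcal D'}(\pi)=\gamma(a_A-a_B)+O(1/n).
$$

The hypothesis and the first identity force $a_A\ge\frac1{2(1-\gamma)}-O(1/n)$. The difference of errors is then at least $\frac{\gamma^2}{2(1-\gamma)}-O(1/n)$, which exceeds $\gamma^2/2$ for large $n$. ∎

**Remark.** The property $\sum_kg(q_k)\le1$ says that $g$ is a dual-feasible function in the sense of bin packing (Fekete and Schepers, 2001).

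## 4 Calibration Implies Sharp Error Guarantees

We now give up exact equality and ask only for a label-free upper bound. We first treat a single prediction, where the argument is shortest. Set

$$
C=\frac{1+\sqrt2}2,\qquad b=C-1,\qquad\text{so that}\quad Cb=\frac14.
$$

**Theorem 4.1.**

*(a) There is a predictor, depending only on $q$, with $\mathrm{Err}(\pi)\le C\delta_1$ under class-aggregated calibration.*

*(b) For every $\delta\in(0,2-\sqrt2]$ and $\eta>0$, and sufficiently many classes, there is a class-wise calibrated ensemble with $\delta_1\le\delta$ on which every predictor has error at least $C\delta-\eta$.*

*Proof.* (a) Define the nondecreasing function

$$
w(v)=\begin{cases}(C-b/v)_+&0<v\le1/2,\\ C&v>1/2,\end{cases}\qquad w(0)=0.
$$

Write $w_k=w(q_k)$, and set

$$
\tau(q)=\max\Big\{0,\ \max_j\frac{w_1+\dots+w_j-1}{j}\Big\},\qquad \pi_k=(w_k-\tau)_+.\tag{3}
$$

This thresholding is the sparsemax operation of Martins and Astudillo (2016), with the threshold kept nonnegative. The positive entries of $\pi$ form a prefix, so they sum to at most 1.

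Since $\pi_Y\ge w(q_Y)-\tau$, by (1) it suffices to prove, for every $q$, that

$$
\sum_kq_kw_k-\tau(q)\ \ge\ Cq_1-b\ =\ 1-C(1-q_1).\tag{4}
$$

Let $s=q_1w_1-(Cq_1-b)$. Then $s\ge0$, which settles the case $\tau=0$. Otherwise let $j$ attain the maximum in (3). After dropping the terms $k>j$ and multiplying by $j$, it is enough to show

$$
\sum_{k=2}^j(1-jq_k)w_k\le1-w_1+js.\tag{5}
$$

If $q_1>1/2$, then $s=b$ and the right side equals $(j-1)b$. If $q_1\le1/2$, it is at least $1-w(1/2)=b$. So (5) holds for $j=1$, and for $j\ge2$ we need only bound its left side by $b$.

For $k\ge2$ we have $q_k\le1/2$. A term on the left is positive only if $b/C<q_k<1/j$, which forces $j<C/b<6$. Such a term equals

$$
C+jb-\frac b{q_k}-jCq_k\ \le\ C+jb-2\sqrt{jCb}\ =\ C+jb-\sqrt j.
$$

The quantity $(j-1)(C+jb-\sqrt j)$ equals $b$ for $j=2$. For $j=3,4,5$ it is below $0.193$, $0.107$ and $0.027$, while $b>0.207$. This proves (4).

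(b) Let $N$ be even, let dust entries equal $1/N$, and let $u\in(1/N,1/2)$ be a multiple of $1/N$. Use the following table.

| Mass | Votes | Label |
|---|---|---|
| $1-2u$ | $(u,\text{dust})$ | uniform on the dust |
| $2u$ | $(\frac12,u,\text{dust})$ | uniform on the first two classes |

The first row moves total mass $u(1-2u)$ from level $u$ to the dust, and the second moves the same amount back. By Lemma 3.1, $\delta_1=1-2u+2u^2$ and every predictor has error at least $1-u-O(1/N)$.

Let $N\to\infty$ and $u\to1-1/\sqrt2$. The two quantities tend to $2-\sqrt2$ and $1/\sqrt2=C(2-\sqrt2)$. Padding scales both by any desired factor in $(0,1]$. ∎

**Intuition.** Calibration fixes how often each level is correct, but it does not say on which inputs. In the example, level $u$ is never correct when it leads, and it is correct half the time when it comes second. Rule (3) protects itself by giving some probability to a strong runner-up.

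**Remark.** The plain vote does not achieve $C$. With dust $1/N$ and $u=\frac12-\frac1N$, take rows $(\frac12,u,\text{dust})$, $(u,\text{dust})$ and $(\frac12,\text{dust})$, with masses proportional to $1$, $\frac1{2u}$ and $1$. They move all the label mass from level $\frac12$ to level $u$, from $u$ to the dust, and from the dust to $\frac12$, respectively. The table is balanced, and as $N\to\infty$ the error of the vote tends to $\frac23$ while $\delta_1\to\frac12$.

### 4.1 From single predictions to lists

It is natural to expect a constant-factor guarantee for each list size. In fact $r=1$ is the only size that has one.

**Theorem 4.2.**

*(a) For $0<\delta\le1/12$, there is a 2-list predictor, depending only on $q$ and $\delta$, such that class-aggregated calibration and $\delta_2\le\delta$ imply*

$$
\mathrm{Err}(\pi)\le\frac\delta2\log_2\frac1\delta+8\delta.
$$

*For all sufficiently small $\delta$, there is a class-wise calibrated ensemble with three classes and $\delta_2\le\delta$ on which every 2-list predictor has error at least $\frac\delta2\log_2\frac1\delta-O(\delta\log\log\frac1\delta)$.*

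*(b) Fix $r\ge3$ and let $\delta>0$ be sufficiently small. There is an $r$-list predictor, depending only on $q$ and $\delta$, such that class-aggregated calibration and $\delta_r\le\delta$ imply*

$$
\mathrm{Err}(\pi)\le\sqrt{\frac{r-2}{r+1}\,\delta}+O_r(\delta^{3/4}).
$$

*There is a class-wise calibrated ensemble with $r+1$ classes and $\delta_r=\delta$ on which every $r$-list predictor has error at least $\sqrt{\frac{r-2}{r+1}\delta}-O_r(\delta)$.*

*Proof of the lower bound in (b).* The other three bounds are proved in Appendices A.1–A.3. For small $u>0$, let $v=(1-u)/r$ and use two rows.

- The first has mass $1-\lambda$ and votes $(v,\ 1-v-(r-2)u,\ u,\dots,u,\ 0)$, with $r-2$ entries equal to $u$. It moves all their label mass to the first class.
- The second has mass $\lambda$ and votes $(v,\dots,v,u)$. Its label is uniform on all $r+1$ classes, so it moves $\frac1{r+1}-u$ from level $v$ to level $u$.

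The table is balanced when $(1-\lambda)(r-2)u=\lambda(\frac1{r+1}-u)$, which gives

$$
\lambda=(r-2)(r+1)\,u\,(1+O_r(u)).
$$

The first row has only $r$ nonzero votes, so $\delta_r=\lambda u$. By continuity we can choose $u$ with $\delta_r=\delta$. Every list has error at least

$$
\frac\lambda{r+1}=\sqrt{\frac{r-2}{r+1}\,\delta}\,\big(1+O_r(\sqrt\delta)\big).\qquad∎
$$

Taking $r=5$ and $\delta=10^{-4}$ gives the example in the introduction.

**Intuition.** An input with at most $r$ voted classes adds nothing to $\delta_r$, yet it can still move label mass. For $r\ge3$, such inputs connect a tiny level $u$ to a moderate level at no cost. They can support error of order $u$ elsewhere, while disagreement stays of order $u^2$. For $r=2$, they connect $u$ only to $1-u$. The extremal example then passes the same label mass through the scales $u,u/2,u/4,\dots$ and collects an error at each, which produces the logarithm.

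**Finitely many runs and imperfect calibration.** The class-aggregated calibration error (CACE) of Jiang et al. is the $L^1$ distance between the laws of $q_Y$ and $q_{h(X)}$. If $0\le\varphi\le C$, the two sides of (1) therefore differ by at most $\frac C2\mathrm{CACE}$.

**Theorem 4.3.** *For any ensemble, rule (3) applied to the empirical vote shares of $M$ independent runs has expected error at most*

$$
\big(C+O(M^{-1/2})\big)\,\delta_1+\tfrac C2\,\mathrm{CACE}.
$$

*The implied constant is absolute. Both $\delta_1$ and CACE refer to the infinite ensemble.*

The proof is in Appendix A.4.

**Caveats.** Our examples are constructed ensembles, and we do not claim that SGD produces them. They limit what follows from calibration alone, which is the generality in which Jiang et al. prove GDE. The top-1 lower bounds need many classes, and we have not determined the optimal constants for a fixed $K\ge3$. Finally, our rules are optimal in the worst case and need not beat the plain vote on a particular dataset.

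## 5 Conclusion

Class-wise calibration lets a fresh run replace the label when grading another run. For other uses of the ensemble, we have found the worst-case cost of this substitution. It is a factor $3/2$ if the error must be known exactly, and $(1+\sqrt2)/2$ if a bound suffices. For lists the factor is unbounded, with different rates for $r=2$ and $r\ge3$. Whenever disagreement predicts a small top-5 error accurately, the explanation must therefore involve more than class-wise calibration. Finding the additional property that trained ensembles satisfy is a natural next step.

## References

- J. Chen, F. Liu, B. Avci, X. Wu, Y. Liang, S. Jha. Detecting errors and estimating accuracy on unlabeled data with self-training ensembles. NeurIPS, 2021.
- T. Cover, P. Hart. Nearest neighbor pattern classification. IEEE Trans. Information Theory, 1967.
- S. Fekete, J. Schepers. New classes of fast lower bounds for bin packing problems. Mathematical Programming, 2001.
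- P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT, 2024.
- M. Hegazy, M. Jordan, A. Dieuleveut. Scalable utility-aware multiclass calibration. arXiv:2510.25458, 2025.
- Y. Jiang, V. Nagarajan, C. Baek, J. Z. Kolter. Assessing generalization of SGD via disagreement. ICLR, 2022. arXiv:2106.13799.
- H. Kim, L. Hodgkinson, R. Theisen, M. Mahoney. How many classifiers do we need? NeurIPS, 2024.
- A. Kirsch, Y. Gal. A note on "Assessing generalization of SGD via disagreement". TMLR, 2022.
- S. Kiyani, H. Hassani, G. Pappas, A. Roth. Robust decision making with partially calibrated forecasts. arXiv:2510.23471, 2025.
- A. Martins, R. Astudillo. From softmax to sparsemax. ICML, 2016.
- A. Masegosa, S. Lorenzen, C. Igel, Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. NeurIPS, 2020.
- P. Nakkiran, Y. Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092, 2020.
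- R. Theisen, H. Kim, Y. Yang, L. Hodgkinson, M. Mahoney. When are ensembles really effective? NeurIPS, 2023.
- J. Vaicenavicius, D. Widmann, C. Andersson, F. Lindsten, J. Roll, T. Schön. Evaluating model calibration in classification. AISTATS, 2019.
- S. Zhao, M. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions. NeurIPS, 2021.

## A Appendix: Deferred Proofs

The two upper bounds in Theorem 4.2 share a template. We may assume $K>r$. Write

$$
t=t_r(q),\qquad \mu=\min(q_1,1-q_1),
$$

so that $q_k\le\mu\le\frac12$ for $k\ge2$. Let $\varphi(v)$ be a bounded nonincreasing function of $\min(v,1-v)$, and put $d_k=\varphi(q_k)-\varphi(q_1)$. Then $0=d_1\le d_2\le\cdots$.

Given $0<\beta<\frac12$ and $\Lambda>0$, the rule outputs the leading class if $q_1>1-\beta$. Otherwise it uses

$$
\pi_k=(1-d_k-\Lambda t)_+.\tag{6}
$$

Call $k$ *active* if $\pi_k>0$ in (6). The active indices form a prefix. In each application we must check that $\sum_k\pi_k\le r$.

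Applying (1) to the indicator of $v>1-\beta$ shows that inputs with $q_1>1-\beta$ contribute error $\mathbb E[(1-q_1)\mathbf 1\{q_1>1-\beta\}]\le\beta$. On the other inputs, $1-\pi_Y\le d_Y+\Lambda t$. Since $d_Y\ge0$ on all inputs, a second use of (1) gives

$$
\mathrm{Err}(\pi)\le\beta+\Lambda\delta_r+\mathbb E\sum_kq_kd_k.\tag{7}
$$

### A.1 Upper bound for lists of two

Take

$$
\varphi(v)=-\tfrac12\log_2\max\{\min(v,1-v),\delta\},\qquad\beta=4\delta,\qquad\Lambda=3.
$$

**List size.** Let $q_1\le1-4\delta$. If $t\ge\frac13$, then (6) is zero. Otherwise $q_1>\frac13$, and so $\mu\ge4\delta$. An index $k\ge2$ with $q_k\le\delta$ then has $d_k\ge1$ and is inactive. Every active $k\ge2$ therefore has $d_k=\frac12\log_2(\mu/q_k)$.

There is nothing to check unless $L+1\ge3$ indices are active. In that case Jensen's inequality gives

$$
\sum_{k=2}^{L+1}d_k\ge\frac L2\log_2L-\frac L2\log_2\frac{1-q_1}\mu.
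$$

For integers $L\ge2$, the first term is at least $L-1$. The last logarithm vanishes if $q_1\ge\frac12$. If $q_1<\frac12$, then $t\ge1-2q_1$ and $q_1>\frac13$ give $(1-q_1)/\mu\le1+3t$.

In both cases the sum is at least $L-1-3tL$. Hence

$$
\sum_k\pi_k\le(L+1)-(L-1-3tL)-3t(L+1)\le2.
$$

**Error.** If $q_2>0$, then

$$
q_2d_2\le\frac{q_2}2\log_2\frac\mu{q_2}\le\frac{\mu-q_2}{2\ln2}\le t,
$$

and $q_2d_2\le t$ is trivial if $q_2=0$. Also $\sum_{k\ge3}q_kd_k\le\frac t2\log_2\frac1\delta$. By (7), the error is at most $4\delta+3\delta+\delta+\frac\delta2\log_2\frac1\delta$. ∎

### A.2 Lower bound for lists of two

Let $n$ be the largest integer with $3n2^n\delta\le1$, and take $\delta$ small enough that $n\ge4$. Set $f=\delta/(1+3/n)$ and $u_i=2^{-i}/n$ for $0\le i\le n$. Use the following rows.

| Row | Mass | Votes | Label distribution |
|---|---|---|---|
| $B_i$, $1\le i\le n$ | $f/(\frac23-u_{i-1})$ | $(1-u_{i-1},\,u_i,\,u_i)$ | $(\frac13,\frac13,\frac13)$ |
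| $A_i$, $1\le i<n$ | $f/u_i$ | $(1-u_i,\,u_i,\,0)$ | $(1,0,0)$ |
| $Z$ | $f/u_n$ | $(1-u_0,\,u_0-u_n,\,u_n)$ | $(1-u_0+u_n,\,u_0-u_n,\,0)$ |

Each $B_i$ has mass between $3f/2$ and $3f$. The total mass is at most $f(3n+n2^{n+1})\le3n2^n\delta\le1$, and we pad the remainder.

Every row moves total label mass exactly $f$. Row $B_i$ moves it from level $1-u_{i-1}$ to $u_i$, row $A_i$ from $u_i$ to $1-u_i$, and row $Z$ from $u_n$ to $1-u_0$. These moves form a cycle, so the table is balanced.

Only $Z$ and the $B_i$ contribute to disagreement, and

$$
\delta_2\le f+3f\sum_{i=1}^nu_i\le f(1+3/n)=\delta.
$$

On each $B_i$, a list of two misses the label with probability at least $\frac13$. Every 2-list predictor thus has error at least $nf/2\ge(n-3)\delta/2$. Finally, $n=\log_2\frac1\delta-O(\log\log\frac1\delta)$. ∎

### A.3 Upper bound for longer lists

Let $r\ge3$, and set

$$
\theta=\sqrt{\frac{\delta}{4(r+1)(r-2)}},\qquad T=\delta^{-1/4},\qquad \beta=\frac\theta{T-1},\qquad \Lambda=\frac{(1+2r\theta)^2}{4(r+1)\theta}.
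$$

Take $\delta$ small enough that $T>1$, $\beta\le\frac1{2r}$ and $\Lambda\ge2$. Use $\varphi(v)=\min\{T,\ \theta/\min(v,1-v)\}$, with $\varphi(0)=\varphi(1)=T$.

**List size.** Let $q_1\le1-\beta$. If $t\ge\frac12$, then (6) is zero. Otherwise $q_1>\frac1{2r}$, so $\mu\ge\beta$ and $\varphi(q_1)=\theta/\mu\le T-1$. An active index $k\ge2$ has $d_k<1$, hence $\varphi(q_k)<T$ and $d_k=\theta(1/q_k-1/\mu)$.

Suppose that $j=r+\ell$ indices are active, with $\ell\ge1$. Put $s=q_{r+1}+\dots+q_j$, so that $0<s\le t$. We claim that

$$
\sum_{k\le j}d_k\ge\frac{\theta\ell^2(r+1)}{js}-2r\theta\ell.\tag{8}
$$

Given (8), the AM–GM inequality yields

$$
\sum_{k\le j}d_k+j\Lambda t\ge2\ell\sqrt{\theta\Lambda(r+1)}-2r\theta\ell=\ell,
$$

which says exactly that $\sum_k\pi_k\le r$.

To prove (8), first suppose $q_1<\frac12$. Then $1/\mu<2r$, and the indices $r<k\le j$ alone contribute at least $\theta\ell^2/s-2r\theta\ell$. This suffices because $j\ge r+1$.

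Now suppose $q_1\ge\frac12$. Put $H=q_2+\dots+q_r$ and $\rho=(\ell-1)/j$, so that $\mu\ge H+s$ and $\rho+(r+1)/j=1$. Cauchy–Schwarz gives both of the following inequalities:

$$
\frac1\theta\sum_{k\le j}d_k\ \ge\ \frac{(r-1)^2}H+\frac{\ell^2}s-\frac{r-1+\ell}{H+s}
\ \ge\ \frac{\ell^2(r+1)}{js}+\frac{(r-1+\ell\sqrt\rho)^2-(r-1+\ell)}{H+s}.
$$

The last numerator is nonnegative. For $\ell=1$ this is the inequality $(r-1)^2\ge r$, valid for $r\ge3$. For $\ell\ge2$ we have $\rho\ge1/(r+2)$, so $2(r-1)\sqrt\rho\ge1$, and expanding the square gives the assertion. This proves (8).

**Error.** If $\varphi(q_1)=T$, then all $d_k$ vanish. Otherwise $\theta/(1-q_1)\le\theta/\mu<T$. For $k\ge2$,

$$
q_kd_k\le\theta\Big(1-\frac{q_k}\mu\Big)\le\theta\Big(1-\frac{q_k}{1-q_1}\Big).
$$

Summing over $2\le k\le r$ gives at most $(r-2)\theta+\theta t/(1-q_1)\le(r-2)\theta+Tt$. The indices $k>r$ contribute at most $Tt$. By (7),

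$$
\mathrm{Err}(\pi)\le(r-2)\theta+\Lambda\delta+\beta+2T\delta=\sqrt{\frac{r-2}{r+1}\,\delta}+O_r(\delta^{3/4}).\qquad∎
$$

### A.4 Proof of Theorem 4.3

Let $\hat q$ be the empirical vote shares, and define $\bar w(v)=\mathbb E\,w(\mathrm{Bin}(M,v)/M)\in[0,C]$. The runs are independent of $(X,Y)$, so

$$
\mathbb E\,w(\hat q_Y)=\mathbb E\,\bar w(q_Y)\ge\mathbb E\sum_kq_k\bar w(q_k)-\tfrac C2\mathrm{CACE}.
$$

Fix an input and a class with $q_k=v$, and let $B\sim\mathrm{Bin}(M-1,v)$. Conditioning on one run gives

$$
\mathbb E[\hat q_kw(\hat q_k)]-v\bar w(v)=v(1-v)\,\mathbb E\Big[w\Big(\frac{B+1}M\Big)-w\Big(\frac BM\Big)\Big].\tag{9}
$$

The increments $w(\frac{i+1}M)-w(\frac iM)$ are nonnegative and sum to $C$. They vanish unless $M/6-1\le i\le M/2$. For such $i$ and $M\ge12$, Stirling's formula gives $\sup_v\Pr[B=i]=O(M^{-1/2})$. So (9) is at most $O(M^{-1/2})\,v(1-v)$, and enlarging the constant covers $M<12$.

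Since $\sum_kq_k(1-q_k)\le2(1-q_1)$, we obtain

$$
\mathbb E\,w(\hat q_Y)\ge\mathbb E\sum_k\hat q_kw(\hat q_k)-O(M^{-1/2})\,\delta_1-\tfrac C2\mathrm{CACE}.
$$

Subtract $\mathbb E\,\tau(\hat q)$ and apply (4) to $\hat q$. The expected error is at most

$$
C\,\mathbb E[1-\max_k\hat q_k]+O(M^{-1/2})\,\delta_1+\tfrac C2\mathrm{CACE}.
$$

Jensen's inequality gives $\mathbb E[1-\max_k\hat q_k]\le\delta_1$, which completes the proof. ∎
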